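# Distributed Online Pseudo-convex Optimization: The Price of Each Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent minimizes one Lipschitz pseudo-convex function as fast as a convex one. We determine what happens when $N$ networked agents each hold such a function and compete with the minimizer of the sum. For fixed losses and first-order feedback, the dimension-free minimax regret per agent over $K$ rounds is, up to absolute constants,
$$K^{N/(N+1)}\big/\sqrt{\min\{N,\log K\}}.$$
Correspondingly, for fixed $N$, minimizing the sum to accuracy $\epsilon$ takes $\Theta(\epsilon^{-(N+1)})$ gradient queries. We also find the minimax dynamic regret under the two standard measures of drift. A variation budget $M$ on the losses adds $\Theta(K^{(N+1)/(N+2)}M^{1/(N+2)})$ for fixed $N$. A budget $P$ on the path length of the minimizers gives $\Theta(K/\sqrt{\log(K/(1+P))})$ for every $N\ge2$, although one agent achieves $\mathcal O(\sqrt{K(1+P)})$. The algorithms keep exact consensus on every connected network. The lower bounds hold for randomized algorithms and for composite regret with a sufficiently large disagreement penalty.

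## 1 Introduction

**Setting.** In distributed online optimization, each agent sees only its own loss, but the network is judged by the sum. Convexity is preserved by this summation and pseudo-convexity is not. A pseudo-convex gradient still points away from every better point of its own function, but an agent does not know whether the network's optimum is one of those points. We ask how much this uncertainty costs.

**Prior work.** For one pseudo-convex function, normalized gradient descent needs $\mathcal O(\epsilon^{-2})$ queries in any dimension (Nesterov, 1984). This is optimal already for convex functions (Nemirovski and Yudin, 1983). Gao et al. (2018) obtained dynamic regret $\mathcal O(\sqrt{K(1+P)})$ for the online version, ONGD. For convex losses, Besbes et al. (2015) obtained the rate $K^{2/3}M^{1/3}$ by restarting, and Wan et al. (2024) gave nearly optimal static regret on networks. For general non-convex losses, the bounds of Suggala and Netrapalli (2020) depend on the dimension and require an offline optimization oracle.

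Jiang et al. (2022) introduced the composite regret, which also charges for disagreement between neighbors. They stated the bound $\mathcal O(\sqrt{K(1+P)})$ for their consensus-based method CONGD. Their analysis is written for scalar decisions and applies pseudo-convexity to the stacked loss $(x^1,\dots,x^N)\mapsto\sum_if^i(x^i)$. This is a strong hypothesis, since a separable quasi-convex function has at most one non-convex summand (Debreu and Koopmans, 1982). Lu et al. (2020) assume instead that the sum is strongly pseudo-convex.

Less is known when only the local losses are pseudo-convex. Hazan et al. (2015) suggested that such sums may be hard, citing the many local minima found by Auer et al. (1996). Freund and Jarre (2001) proved NP-hardness for sums of ratios and reduced that problem to a search with one parameter per ratio. We know of no earlier tight oracle or regret bound for sums of $N\ge2$ pseudo-convex functions.

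**Our contributions.** We assume only that each local loss is pseudo-convex.

- We determine the minimax regret under a variation budget, with constants independent of $N$, the network and the dimension (Theorem 1). A deterministic algorithm, LENS, attains it.
- We determine the first-order oracle complexity of sums of $N$ pseudo-convex functions (Corollary 1). Each summand raises the exponent by one, until the complexity saturates at $\exp\Theta(\epsilon^{-2})$.
- We determine the minimax regret under a path-length budget (Theorem 2). Two agents suffer nearly linear regret even if the minimizer is unique and never moves. Hence no algorithm has the dimension-free rate $\sqrt{K(1+P)}$ under the local hypothesis.

**Outline:** Section 2 defines the model. Sections 3 and 4 treat the two drift budgets, and Section 5 concludes. The appendices contain the remaining proofs.

**Table 1:** Dynamic regret with first-order feedback, for fixed $N$. PC means pseudo-convex.

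| Method | Agents | Losses | Drift | Regret |
|---|---|---|---|---|
| Restarted gradient descent | $1$ | convex | variation | $\mathcal O(\sqrt K+K^{2/3}M^{1/3})$ |
| ONGD | $1$ | PC | path | $\mathcal O(\sqrt{K(1+P)})$ |
| CONGD (as stated) | $N$ | stacked loss PC | path | $\mathcal O(\sqrt{K(1+P)})$ |
| LENS (this paper) | $N\ge1$ | local losses PC | variation | $\Theta\big(K^{\frac N{N+1}}+K^{\frac{N+1}{N+2}}M^{\frac1{N+2}}\big)$ |
| SIGNS (this paper) | $N\ge2$ | local losses PC | path | $\Theta\big(K/\sqrt{\log\frac K{1+P}}\big)$ |

## 2 Preliminaries

### 2.1 Distributed Regret

The $N$ agents are the vertices of a connected undirected graph. Let $\Delta\le N$ be the larger of $1$ and its diameter. In round $k\le K$, agent $i$ plays $x^i_k\in\mathcal X\subset\mathbb R^n$ and observes $f^i_k(x^i_k)$ and $\nabla f^i_k(x^i_k)$. It then exchanges messages of any size with its neighbors. An observation from round $k$ can therefore reach everyone before round $k+\Delta$. The losses are fixed in advance. The agents know the problem parameters and may share a random seed.

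Write $F_k=\frac1N\sum_if^i_k$. If all agents play the same point $x_k$, their *per-agent regret* is $\sum_k\big(F_k(x_k)-\min_{\mathcal X}F_k\big)$. Let $G$ be the Lipschitz constant of the losses and $D$ the diameter bound on $\mathcal X$. We consider two classes of loss sequences:

- $\mathcal M(M)$: those with $\sum_{k<K}\max_i\sup_{\mathcal X}|f^i_{k+1}-f^i_k|\le GDM$.
- $\mathcal P(P)$: those having minimizers $u_k\in\arg\min_{\mathcal X}F_k$ with $\sum_{k<K}\|u_{k+1}-u_k\|\le DP$.

### 2.2 Composite Regret

Let $\Pi=(\pi_{ij})$ be a symmetric doubly stochastic matrix supported on the graph, with second-largest eigenvalue $\lambda<1$.

**Definition 1** (Jiang et al., 2022). For a penalty $c>0$, the dynamic composite regret is
$$\text{DC-regret}_K=\sum_{k=1}^K\Big[\sum_if^i_k(x^i_k)+c\sum_{i,j}\pi_{ij}\|x^i_k-x^j_k\|^2-N\min_{\mathcal X}F_k\Big].$$

Under exact consensus this equals $N$ times the per-agent regret. The next lemma limits the gain from disagreeing. Put
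$$\Gamma=\frac{NKG^2}{8c(1-\lambda)},$$
and put $\Gamma=0$ if $N=1$ or if exact consensus is required.

**Lemma 1.** With $\bar x_k=\frac1N\sum_ix^i_k$, we have $\text{DC-regret}_K\ge N\sum_k\big(F_k(\bar x_k)-\min_{\mathcal X}F_k\big)-\Gamma$.

*Proof.* Let $S^2=\sum_i\|x^i_k-\bar x_k\|^2$. Then $\sum_if^i_k(x^i_k)\ge NF_k(\bar x_k)-G\sqrt N\,S$, and the penalty is at least $2c(1-\lambda)S^2$. Minimize over $S$ and sum over $k$. ∎

## 3 Proposed Algorithm for Losses of Bounded Variation

The following assumptions hold throughout.

**Assumption 1.** $\mathcal X$ is compact and convex, with diameter at most $D$.

**Assumption 2.** Each loss $f:\mathbb R^n\to\mathbb R$ is differentiable and $G$-Lipschitz, with $|f|\le GD$ on $\mathcal X$. It is pseudo-convex, meaning that $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

For a class of sequences, $\mathcal R(\cdot)$ denotes the minimax expected DC-regret, maximized over $n$ and $\mathcal X$. Algorithms and proofs use the scaling $G=D=1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\mathbf P$ is the projection onto $\mathcal X$. Let $g(x)=\nabla f(x)/\|\nabla f(x)\|$, with $g(x)=0$ at stationary points.

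**Lemma 2** (Nesterov, 1984). If $f(x)>f(u)$, then $f(x)-f(u)\le\langle g(x),x-u\rangle$.

*Proof.* Pseudo-convexity gives $t:=\langle g(x),x-u\rangle>0$. The point $u'=u+tg(x)$ satisfies $\langle\nabla f(x),u'-x\rangle=0$. Hence $f(x)\le f(u')\le f(u)+t$. ∎

### 3.1 LENS for Pseudo-convex Losses

Let $u$ minimize the sum. If the agents knew the *levels* $f^i(u)$, they could follow any agent whose loss is above its level. It suffices to know the levels up to a common shift, which leaves $N-1$ unknown numbers. LENS first narrows down these numbers and then searches over them.

To *probe* $x$, all agents play $x$ for $\Delta$ rounds and flood the values and gradients seen in the first of these rounds. If that round is $k$, the *value* of the probe is $F_k(x)$.

> **Algorithm 1: Level Enumeration with Normalized Steps (LENS)**
>
> **Input:** an integer $r\ge1$ and a real $q\ge1$, with $r=N$ if $q>1$. Set $\epsilon=1/(q\sqrt r)$, $\rho=\sqrt{2/r}$ and $L=\lceil(A_0q)^{r+1}\rceil$, where $A_0$ is a large absolute constant.
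>
> Restart after each *epoch* of $L$ probes. Within an epoch, keep the smallest probe value $b$ and its point $\hat x$.
>
> 1. **Tree.** Start from any point of $\mathcal X$, with weight $0$. For each node $x$ of weight $\omega$:
>    - Probe $x$ and form $\Sigma=\frac1N\sum_ig^i(x)g^i(x)^\top$.
>    - For each $1\le d\le\min\{n,r-\omega\}$, take a $\frac12$-net, of size at most $5^d$, of the unit sphere in the span of the top $d$ eigenvectors of $\Sigma$.
>    - For each $v$ in that net, add the node $\mathbf P(x-\rho\sqrt d\,v)$ with weight $\omega+d$.
> 2. **Runs** (only if $q>1$). Take each node, with its observed losses $\ell\in\mathbb R^N$, and each $z\in\mathbb Z^N$ with $-N<\sum_iz_i\le0$ and $\|z\|_1\le13qN$. Create a run with offset $\tau=\ell+\epsilon z$, any starting point, and $S=\nu=0$. Its *index* is $(S-1/\epsilon)/\nu$, read as $-\infty$ when $\nu=0$.
> 3. **Selection.** Repeat until the epoch ends:
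>    - If no run has index below $b$, probe $\hat x$.
>    - Otherwise probe the point $x$ of a run with the smallest index. Add the value to $S$ and $1$ to $\nu$. Choose $i$ maximizing $f^i(x)-\tau_i$ and set $x\leftarrow\mathbf P(x-\epsilon g^i(x))$.

**Remark 1.** Several ingredients are classical: the scalarization $\max_i(f^i-\tau_i)$ (Pascoletti and Serafini, 1984), grids in objective space (Papadimitriou and Yannakakis, 2000), optimistic indices (Auer et al., 2002a) and restarts (Besbes et al., 2015). The tree locates the levels to average accuracy $\mathcal O(N^{-1/2})$ with only $10^N$ candidates, which yields the optimal dependence on $N$. The comparison with $b$ protects against drift, which can make a normalized step point the wrong way.

### 3.2 Minimax Regret for Bounded Variation

For $Z\ge3$ define
$$\varepsilon_d(Z)=\frac{Z^{-1/d}}{\sqrt{\min\{d,\log Z\}}},\qquad\varepsilon_d(\infty)=0.$$

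**Theorem 1.** There are absolute constants $a,A>0$ with the following property. Let $N\ge1$, $K\ge3N^2$ and $0\le M\le K/(3N^2)$, and put $\varepsilon=\varepsilon_{N+1}(K)+\varepsilon_{N+2}(K/M)$. On every connected network,
$$a\,NGDK\varepsilon-\Gamma\ \le\ \mathcal R(\mathcal M(M))\ \le\ A\,NGDK\varepsilon.$$
LENS attains the upper bound for every $n$ and $\mathcal X$. The lower bound holds on a Euclidean ball of sufficiently high dimension.

Appendix C gives the proof. For $N\ge2$ we have $\varepsilon\gtrsim K^{-1/3}$, so the two bounds match once $c(1-\lambda)D/G$ exceeds a constant times $K^{1/3}$. For a fixed network and large $K$, this includes the penalty of order $\sqrt K$ used by CONGD.

**Corollary 1.** Suppose that a query returns the values and gradients of $N$ fixed losses at one point. For all $N\ge1$ and $T\ge3$, the dimension-free minimax expected error in minimizing their average with $T$ queries is $\Theta(GD\,\varepsilon_{N+1}(T))$, with absolute constants.

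For small $\epsilon$, error $\epsilon GD$ therefore takes $\Theta(\epsilon^{-(N+1)})$ queries when $N$ is fixed, and $\exp\Theta(\epsilon^{-2})$ queries when $N\ge\epsilon^{-2}$.

All our lower bounds come from one construction.

**Proposition 1.** Let $r,q,E,T$ be positive integers with $T\le(q/160)^{r+1}$. There are a Euclidean ball $\mathcal X$ of diameter $1$, affine functions $\zeta^1,\dots,\zeta^r$ with constant sum, random functions $\phi^i_e$ and random points $u_e\in\mathcal X$, for $i\le r$ and $e\le E$, such that:

- (a) All $\phi^i_e$ and $-\zeta^i$ satisfy Assumption 2 with $G=D=1$.
- (b) $\phi^i_e\ge\zeta^i$, with equality exactly at $u_e$.
- (c) $|\phi^i_e-\phi^i_{e'}|\le1/(16q\sqrt r)$ on $\mathcal X$.
- (d) Let a randomized algorithm make $T$ queries in $\mathcal X$ in each of the epochs $e=1,\dots,E$. A query in epoch $e$ returns the values and gradients of $\phi^1_e,\dots,\phi^r_e$. Then every query $x$ of epoch $e$ satisfies
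$$\mathbb E\,\frac1r\sum_i(\phi^i_e-\zeta^i)(x)\ \ge\ \frac1{512\,q\sqrt r}.$$

The proof, in Appendix B, rests on the fact that a pseudo-convex function may use a different convex function at each of its own levels. We exploit this to make each agent write its level in unary into a block of coordinates. Unary strings are vertices of a cube, so one shared convex function can behave independently at different level vectors. For fixed $r$, this creates about $q^{r-1}$ separate convex problems. Each costs $q^2$ queries, and only one contains the optimum.

## 4 Proposed Algorithm for Minimizers of Bounded Path Length

### 4.1 Proposed Algorithm: SIGNS

In the class $\mathcal P(P)$, the levels $f^i_k(u_k)$ can change arbitrarily, so there is no fixed level vector to search for. We instead guess whether each normalized gradient should be followed or reversed. Using guessed updates as experts follows Ben-David et al. (2009).

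> **Algorithm 2: Sign-Guessing Normalized Steps (SIGNS)**
>
> **Input:** an integer $h\ge1$. Run a separate copy on each residue class of rounds modulo $\Delta$. A copy restarts after each epoch of $h$ blocks, and a block has $B=8^h$ of its rounds.
>
> Start an epoch with a list $\mathcal L_1$ containing one point of $\mathcal X$. In block $j$:
>
> 1. Assign distinct rounds of the block to the points of $\mathcal L_j$ by a uniformly random injection. Assign each point an independent uniformly random agent.
> 2. In the round assigned to $x$, all agents play $x$. Put both points $\mathbf P(x\pm g/\sqrt h)$ into $\mathcal L_{j+1}$, where $g$ is the assigned agent's normalized gradient.
> 3. In the other rounds, all agents follow a fresh common copy of Exp3, with arms $\mathcal L_j$ and losses $F_k$.

### 4.2 Minimax Regret for Bounded Path Length

**Theorem 2.** There are absolute constants $a,A>0$ with the following property. Let $N\ge2$, $P\ge0$ and $Z=K/(1+P)\ge3N^2$. On every connected network,
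$$a\,\frac{NGDK}{\sqrt{\log Z}}-\Gamma\ \le\ \mathcal R(\mathcal P(P))\ \le\ A\,\frac{NGDK}{\sqrt{\log Z}}.$$
SIGNS attains the upper bound for every $n$ and $\mathcal X$. The lower bound holds on a Euclidean ball, with a unique minimizer in every round.

Appendix D gives the proof. Because the minimizers are unique, the theorem also holds for the path length of Jiang et al. (2022), which takes the worst choice of minimizers. Without uniqueness, dimension $\mathcal O(\log Z)$ suffices for the lower bound (Remark 2).

## 5 Conclusions

With pseudo-convex local losses, the number of agents governs the dimension-free rate. Each agent multiplies the query complexity by another factor of order $1/\epsilon$. From two agents on, a bound on the movement of the minimizer alone gives only a logarithmic saving over linear regret. We have not determined the rates for a fixed dimension, for a constant penalty $c$, or for both drift budgets imposed together.

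## Appendix A. Analysis for LENS

We use the following count here and in Appendix B. For $\beta>0$,
$$\#\{z\in\mathbb Z^p:\|z\|_1\le\beta r\}\le\sum_{z\in\mathbb Z^p}\exp(r-\|z\|_1/\beta)\le3^r(1+2\beta)^p.\tag{1}$$

### A.1 The Tree

**Lemma 3.** The tree has at most $10^r$ nodes. For every $u\in\mathcal X$, some node $x$, probed in some round $k$, satisfies
$$\frac1N\sum_i\big(f^i_k(x)-f^i_k(u)\big)_+\le\rho.$$

*Proof.* An integer $\omega\ge1$ has $2^{\omega-1}$ compositions, so at most $2^{\omega-1}5^\omega$ nodes have weight $\omega$. Summing over $\omega\le r$ and adding the root gives at most $10^r$ nodes.

Call a node of weight $\omega$ *good* if $\|x-u\|^2\le1-\omega/r$. The root is good. Let $x$ be a good node of largest weight $\omega$, and let $Q_d$ be the projection onto the top $d$ eigenvectors of its matrix $\Sigma$.

Suppose that $\|Q_d(x-u)\|^2>\rho^2d$ for some $d$. Then $2d/r<1-\omega/r$, so $d\le r-\omega$. The net for this $d$ contains $v$ with
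$$\langle v,x-u\rangle\ge\tfrac78\|Q_d(x-u)\|\ge\tfrac78\rho\sqrt d.$$
The corresponding child $x'$ satisfies $\|x'-u\|^2\le\|x-u\|^2-\frac34\rho^2d$. It is therefore good, which contradicts the choice of $x$.

Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $\Sigma$, and put $\xi_{n+1}=0$. Then
$$(x-u)^\top\Sigma(x-u)=\sum_d(\xi_d-\xi_{d+1})\|Q_d(x-u)\|^2\le\rho^2\sum_dd(\xi_d-\xi_{d+1})=\rho^2\operatorname{tr}\Sigma\le\rho^2.$$
By Cauchy–Schwarz, $\frac1N\sum_i|\langle g^i_k(x),x-u\rangle|\le\rho$. Lemma 2 finishes the proof. ∎

### A.2 One Epoch

Let $J$ be the number of runs. If $q=1$, then $J=0$. If $q>1$, apply (1) to the first $N-1$ coordinates of $z$. The last coordinate then has at most $N$ choices, so
$$J\le10^NN3^N(27q)^{N-1}.$$
We fix $A_0\ge10$ so large that, in both cases,
$$10^r+2J/\epsilon\le\epsilon L.\tag{2}$$

**Lemma 4.** If the losses have variation $V$ within an epoch, the per-agent regret of that epoch is at most $\Delta L(6V+3\epsilon)$.

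*Proof.* Let $u$ minimize the first function $F_k$ of the epoch, with value $F^\circ$. Throughout the epoch, $\min_{\mathcal X}F_k\ge F^\circ-V$ and $F_k(u)\le F^\circ+V$. Put $U=F^\circ+3V+2\epsilon$. Every probe has value at most $U+1$. We claim that, at every step of the selection stage,
$$b\le U\quad\text{or some run has index at most }U.\tag{3}$$

Take the node given by Lemma 3. Let $k_0$ be its round, let $\ell$ be its observed losses, and put $t_i=f^i_{k_0}(u)$. Then $b\le F^\circ+V+\rho$. This proves (3) if $q=1$, since then $\rho\le2\epsilon$. It also proves (3) if $V\ge\rho$.

Now let $q>1$ and $V<\rho$. The average of $\ell_i-t_i$ is at least $-2V$, and the average of its positive part is at most $\rho$. Hence $\frac1N\|\ell-t\|_1\le4\rho$. Put
$$\kappa=\frac1N\sum_i(\ell_i-t_i),\qquad z_i=\lfloor(t_i-\ell_i+\kappa)/\epsilon\rfloor.$$
Then $-N<\sum_iz_i\le0$ and $\|z\|_1\le N(8\rho/\epsilon+1)\le13qN$. So there is a run with $\kappa-\epsilon<\tau_i-t_i\le\kappa$ for all $i$.

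Suppose this run probes $x$ in round $k$ and selects agent $i$. By the choice of $i$, every agent $j$ satisfies
$$f^j_k(x)-f^j_k(u)\le f^i_k(x)-f^i_k(u)+\epsilon+2V.$$
Averaging over $j$ gives
$$F_k(x)\le F^\circ+3V+\epsilon+\big[f^i_k(x)-f^i_k(u)\big].$$
If the bracket has ever been non-positive, then $b\le U$ from that probe on. Otherwise Lemma 2 bounds every bracket so far by $\langle g^i_k(x),x-u\rangle$. Telescoping $\|x-u\|^2$ along the run bounds their sum by $1/(2\epsilon)+\nu\epsilon/2$. The run's index is then at most $U$. This proves (3).

By (3), each probe of $\hat x$ in the selection stage has value at most $b+V\le U+V$. Also by (3), each selected run has index at most $U$. Applying this just before a run's last probe shows that its $\nu$ probes have total value at most $\nu U+1/\epsilon+1$. Summing over the tree, the runs and the probes of $\hat x$, and using (2),
$$\sum_{\text{probes}}\big(F_k(x)-F^\circ+2V\big)\le L(6V+2\epsilon)+10^r+2J/\epsilon\le L(6V+3\epsilon).$$
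Each summand on the left is non-negative and bounds the regret of each of the at most $\Delta$ rounds of its probe. The argument also covers an incomplete last epoch. ∎

Summing over epochs, the per-agent regret of LENS is at most $3\epsilon(K+\Delta L)+6\Delta LM$. This is at most $12\epsilon K$ whenever
$$\Delta(2A_0q)^{r+1}\le K\quad\text{and}\quad\Delta(2A_0q)^{r+2}\le K/M.\tag{4}$$

## Appendix B. Proof of Proposition 1

### B.1 Two Tools

**Lemma 5.** Let $\Phi(x,t)$ be $C^1$, convex and $\Lambda$-Lipschitz in $x$, with $|\partial_t\Phi|\le\frac12$. Then the equation $t=\Phi(x,t)$ has a unique solution $\phi(x)$. The function $\phi$ is $C^1$, $2\Lambda$-Lipschitz and pseudo-convex. Changing $\Phi(x,\cdot)$ uniformly by at most $\eta$ changes $\phi(x)$ by at most $2\eta$.

*Proof.* The map $t\mapsto t-\Phi(x,t)$ has slope at least $\frac12$. This gives existence, uniqueness and the last claim. By the implicit function theorem, $\nabla\phi=\nabla_x\Phi/(1-\partial_t\Phi)$, which gives the Lipschitz bound.

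Let $t=\phi(x)$ and suppose that $\langle\nabla\phi(x),x'-x\rangle\ge0$. Convexity gives $\Phi(x',t)\ge\Phi(x,t)=t$. Hence $\phi(x')\ge t$. ∎

We also use the smoothed maximum underlying sparsemax (Martins and Astudillo, 2016):
$$\operatorname{smax}_\mu(\alpha)=\max_{p\ge0,\ \sum_jp_j=1}\Big\{\langle p,\alpha\rangle+\frac\mu2(1-\|p\|^2)\Big\}.$$
It is convex and $C^1$, its gradient is the maximizing $p$, and it is at least $\max_j\alpha_j$. The optimality conditions give $p_j=0$ whenever $\alpha_j\le\max\alpha-\mu$. Such entries can be deleted without changing the value or the remaining weights. For a single entry, the value is that entry.

### B.2 The Construction

We rescale at the end. The variable is $x=(w,y)$ with $w\in\mathbb R^{r\times q}$ and $y\in\mathbb R^{n'}$, and the Euclidean norm is $\|x\|^2=q\|w\|_F^2+\|y\|^2$. Let $\mathcal X$ be the ball of radius $R=8q\sqrt r$ about the origin. Note that $q\ge160$ and that $\sum_l|w_{il}|\le\|x\|$ for each $i$. Write $|w|=\frac1r\sum_{i,l}|w_{il}|$.

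**Unary strings.** For $s\in\{0,\dots,q\}^r$ put $w^s_{il}=\mathbf 1[l\le s_i]$, and let
$$\operatorname{dist}(s,s')=|w^s-w^{s'}|=\tfrac1r\|s-s'\|_1.$$
The affine function $\Lambda_s(w)=\frac1r\sum_{i,l}(1-2w^s_{il})(w_{il}-w^s_{il})$ satisfies
$$\Lambda_s(w^{s'})=\operatorname{dist}(s,s'),\qquad|\Lambda_s(w)-\Lambda_s(w')|\le|w-w'|.\tag{5}$$

**The code.** At least $q^{r-1}/r$ vectors $s$ share the same coordinate mean $\bar s$. By (1) with $\beta=14$, a greedy choice among them gives a set $\mathcal C$ with pairwise distances at least $14$ and
$$|\mathcal C|\ge\frac{q^{r-1}}{r\,87^r}\ge\frac{q^{r-1}}{160^r}.\tag{6}$$
Put
$$m=q^2,\qquad\delta=\frac1{2(m+T)},\qquad\theta=\frac1{\sqrt T},\qquad\mu=\frac{\theta\delta}4.$$
Then $m|\mathcal C|\ge4T$.

**Randomness.** Draw a uniformly random orthonormal system in $\mathbb R^{n'}$. It consists of vectors $v_{e,s,j}$ for $e\le E$, $s\in\mathcal C$, $j\le m$, and vectors $v'_{e,j}$ for $e\le E$, $j\le T$. Independently draw $s_1,\dots,s_E$ uniformly from $\mathcal C$. Let
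$$u_e=\Big(w^{s_e},\ -7\sum_{j\le m}v_{e,s_e,j}-7\theta\sum_{j\le T}v'_{e,j}\Big).$$
Then $\|u_e\|^2\le rq^2+49(q^2+1)\le R^2$.

**The shared convex function.** Let $\psi$ be the Huber function, equal to $q\xi^2/2$ for $|\xi|\le1/q$ and to $|\xi|-1/(2q)$ otherwise. Let $H_e$ be the $\operatorname{smax}_\mu$ of the following *pieces*.

| Piece | Formula | Range |
|---|---|---|
| fence | $2-\Lambda_\sigma(w)$ | $\sigma\in\{0,\dots,q\}^r$ with $\operatorname{dist}(\sigma,\mathcal C)\ge3$ |
| pair | $6-\frac12(\Lambda_s(w)+\Lambda_{s'}(w))$ | $s\ne s'$ in $\mathcal C$ |
| chain | $6-\Lambda_s(w)+\langle v_{e',s,j},y\rangle-j\delta-8\cdot\mathbf 1[e'\ne e]$ | all $e',s,j$ |
| lid | $5-\Lambda_s(w)-6\cdot\mathbf 1[s=s_e]$ | $s\in\mathcal C$ |
| mask | $\theta(6-j\delta)+\langle v'_{e',j},y\rangle-8\cdot\mathbf 1[e'\ne e]$ | all $e',j$ |
| well | $\frac\theta{2R}\,\psi(\lVert x-u_e\rVert)$ | one piece |

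Each chain hides one lid, and only the lid of $s_e$ is lowered. The fences exclude strings far from the code. The pairs stop a query from advancing two chains at once. The well makes the minimizer unique, and the masks hide the well. Chains of hidden directions are standard (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Attaching convex pieces to the words of a code follows Feldman (2016).

The function $H_e$ is convex, $C^1$ and $2$-Lipschitz. At $u_e$ the well equals $0$, and by (5) every other piece is at most $-\theta\le-\mu$. Hence $H_e(u_e)=0$. Elsewhere the well is positive, so $H_e>0$. On $\mathcal X$, each piece changes by at most $8$ between epochs, so $|H_e-H_{e'}|\le8$.

**The losses.** Fix a non-decreasing $C^1$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\le2$. Put
$$\zeta^i(x)=\bar s+\sum_lw_{il}-\frac1r\sum_{i',l}w_{i'l}.$$
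These functions are $1$-Lipschitz and sum to $r\bar s$. Let $\phi^i_e(x)$ be the solution $t$ of
$$t=\zeta^i(x)+\frac14\sum_{l=1}^q\psi\big(w_{il}-\chi(t-l+1)\big)+\frac14H_e(x).\tag{7}$$
The right side is convex and $\frac74$-Lipschitz in $x$. Its $t$-derivative has absolute value at most $\frac12$, because at most one $l$ has $\chi'(t-l+1)\ne0$. By Lemma 5, $\phi^i_e$ is pseudo-convex and $\frac72$-Lipschitz, and $|\phi^i_e-\phi^i_{e'}|\le4$ on $\mathcal X$.

At $x=u_e$, equation (7) is solved by $t=(s_e)_i=\zeta^i(u_e)$. At every other point, $\phi^i_e-\zeta^i\ge H_e/4>0$. On $\mathcal X$, both $|\phi^i_e|$ and $|\zeta^i|$ are at most $q+7R\le8R$. So the assumptions hold with $G=4$ and $D=2R$. Dividing distances by $D$ and values by $GD=64q\sqrt r$ gives (a), (b) and (c).

### B.3 The Gap

We continue in the unscaled units.

**Lemma 6.** If $H_e(x)\ge5-\Lambda_{s_e}(w)$, then $\frac1r\sum_i(\phi^i_e-\zeta^i)(x)\ge\frac14$.

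*Proof.* For $t=\phi^i_e(x)$, the vector $(\chi(t-l+1))_l$ is non-increasing and has at most one fractional entry. It is therefore within $\ell_1$-distance $\frac12$ of the unary string of some $\sigma_i\in\{0,\dots,q\}$. Since $\psi(\xi)\ge|\xi|-1/(2q)$, averaging (7) gives
$$\frac4r\sum_i(\phi^i_e-\zeta^i)(x)\ge|w-w^\sigma|-1+H_e(x).$$
It remains to show that $H_e(x)\ge2-|w-w^\sigma|$. If $\operatorname{dist}(\sigma,\mathcal C)\ge3$, this follows from the fence of $\sigma$ and (5).

Otherwise take $s\in\mathcal C$ with $\operatorname{dist}(\sigma,s)<3$. Then $H_e(x)\ge5-\Lambda_s(w)$, by the lid if $s\ne s_e$ and by hypothesis if $s=s_e$. By (5), $\Lambda_s(w)\le3+|w-w^\sigma|$. ∎

### B.4 What the Queries Reveal

We define a simulated game in which pieces are revealed gradually. At the start of epoch $e$, reveal the fences, the pairs, and the chain and mask pieces with $e'<e$. For each $s\in\mathcal C$, list its current chain pieces in the order $j=1,\dots,m$, followed by its lid.

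For a query $x$, let $s(x)$ minimize $\Lambda_s(w)$ over $\mathcal C$, with ties broken by a fixed rule. Reveal the next piece in the list of $s(x)$, if any remains. Also reveal the next current mask. Then answer through (7), using the smoothed maximum of the revealed pieces in place of $H_e$.

Let $\mathcal B$ be the event that some query has $|\langle v,y\rangle|>\mu$ for a direction $v$ not revealed before that query. Let $n_0$ be the total number of directions. Given the seed and everything revealed, each hidden direction is uniform on a unit sphere in a subspace of dimension at least $n'-n_0$. By Chebyshev's inequality and a union bound,
$$\Pr(\mathcal B)\le\frac{ETn_0R^2}{\mu^2(n'-n_0)}.$$
Choose $n'$ so that this is at most $\frac14$.

Outside $\mathcal B$, every piece that remains hidden after a query lies at least $2\mu$ below another piece at that query:

- A current chain piece or lid of $s\ne s(x)$ is at most $6-\Lambda_s-\delta+\mu$. The pair piece of $s$ and $s(x)$ is at least $6-\Lambda_s$.
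- If the list of $s(x)$ still has hidden pieces, then a chain piece was just revealed. It exceeds the later chain pieces by at least $\delta-2\mu$, and the lid by at least $\frac12-\mu$.
- A chain piece of $s$ with $e'>e$ is at most $-2-\Lambda_s$. The lid of $s$ is at least $-1-\Lambda_s$.
- The mask just revealed is at least $5\theta$, and it exceeds the later current masks by at least $\theta\delta-2\mu=2\mu$. Masks with $e'>e$ are negative, and the well is at most $\theta$.

The hidden pieces can therefore be deleted in a neighborhood of the query. By induction on the queries, the real and simulated games agree outside $\mathcal B$.

Fix an epoch $e$. Until $m$ of its queries have $s(x)=s_e$, the simulated answers are those of the game in which no lid is lowered in epoch $e$. That game's transcript through epoch $e$ is independent of $s_e$, and at most $T/m$ codewords receive $m$ of its queries in that epoch. So $v_{e,s_e,m}$ is revealed during the epoch with probability at most $T/(m|\mathcal C|)\le\frac14$.

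With probability at least $\frac12$, this direction stays hidden and $\mathcal B$ does not occur. Its chain piece then gives
$$H_e(x)\ge6-\Lambda_{s_e}(w)-\mu-m\delta\ge5-\Lambda_{s_e}(w)$$
at every query of the epoch. By Lemma 6 and (b), each query has expected gap at least $\frac18$. Dividing by $64q\sqrt r$ proves (d). ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

### C.1 Upper Bound

It suffices to satisfy (4) with $\epsilon\lesssim\varepsilon$. Let
$$q_0=\frac1{4A_0}\min\big\{K^{1/(N+1)},(K/M)^{1/(N+2)}\big\}.$$
If $q_0\ge1$, take $(r,q)=(N,q_0)$. Then (4) holds because $\Delta\le2^{N+1}$, and $\epsilon=1/(q_0\sqrt N)\lesssim\varepsilon$.

If $q_0<1$, then $Z=\min\{K,K/M\}$ is less than $(4A_0)^{N+2}$. Hence $\varepsilon\gtrsim1/\sqrt{\log Z}$. Take $q=1$ and the largest $r\ge1$ with $(2A_0)^{r+2}\le\sqrt Z$. Then (4) holds because $\Delta\le N\le\sqrt Z$, and $\epsilon=1/\sqrt r\lesssim\varepsilon$. If no such $r$ exists, then $\varepsilon\gtrsim1$ and it suffices to play one fixed point. ∎

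### C.2 Lower Bound

We treat the two terms of $\varepsilon$ separately. Let $(Z,p)$ be $(K,1)$ or, if $M>0$, $(K/M,2)$. Put
$$r=\min\{N,\lceil\log Z\rceil\},\qquad q=\lceil640\,Z^{1/(r+p)}\rceil.$$
Split the rounds into epochs of length $L$, where $L=K$ if $p=1$ and $L=\lceil Z/q\rceil$ if $p=2$. In both cases $L\le2Z^{(r+1)/(r+p)}$. Also $N\le4^r$, since $N\le Z$. Therefore
$$T:=2NL\le(q/160)^{r+1},$$
and Proposition 1 applies.

In epoch $e$, give each function $\phi^i_e$ to $\lfloor N/r\rfloor$ agents. These are at least half of the agents. Give the others the zero loss. If $p=1$, the losses never change. If $p=2$, they change at most $K/L\le qM$ times, so by (c) the sequence lies in $\mathcal M(M)$.

One round of any distributed algorithm can be simulated by $N+1\le2N$ queries, at the $N$ plays and at their mean. By (b), (d) and Lemma 1,
$$\mathbb E\,\text{DC-regret}_K\ge\frac{NK}{1024\,q\sqrt r}-\Gamma.$$
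Some fixed realization of the losses attains this bound.

Finally, $1/(q\sqrt r)\gtrsim\varepsilon_{N+p}(Z)$. If $r=N$, this follows from $\log Z\ge N/2$. If $r<N$, it follows from $q\lesssim1$ and $r\le2\log Z$. The larger of the two terms is at least $\varepsilon/2$, which proves the theorem. ∎

### C.3 Proof of Corollary 1

For the upper bound, use Section C.1 with $K=T$, $M=0$ and $\Delta=1$, and return the best probed point. The hypothesis $K\ge3N^2$ was needed there only to ensure $\Delta\le\sqrt Z$.

For the lower bound, use the instance of Section C.2 with $(Z,p)=(T,1)$, and count the output as one more query. Proposition 1 applies with $T+1$ queries, since $T+1\le4^{r+1}T\le(q/160)^{r+1}$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper Bound

We use the following guarantee (Auer et al., 2002b). With $n_0$ arms and losses in $[-1,1]$ fixed in advance, Exp3 has expected regret $\mathcal O(\sqrt{Bn_0\log n_0})$ against every arm over at most $B$ rounds. Each copy of SIGNS receives its feedback before its next round, so there is no delay within a copy.

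Fix a complete epoch of one copy, and let $u$ be the minimizer $u_k$ of its first round. Define $x_j\in\mathcal L_j$ recursively. Let $x_1$ be the starting point, let $g_j$ be the gradient sampled for $x_j$, and let $x_{j+1}$ be the child whose step has non-positive inner product with $x_j-u$. Then
$$\|x_{j+1}-u\|^2\le\|x_j-u\|^2-\frac2{\sqrt h}\,|\langle g_j,x_j-u\rangle|+\frac1h.$$
Summing gives $\sum_{j\le h}|\langle g_j,x_j-u\rangle|\le\sqrt h$.

The point $x_j$ is determined before block $j$, and its assigned round and agent are uniform. By Lemma 2,
$$\mathbb E\sum_j\sum_{k\in\text{block }j}\big(F_k(x_j)-F_k(u)\big)\le B\sqrt h.$$
Conditionally on the past and on the assigned rounds, the algorithm's expected loss in block $j$ exceeds that of $x_j$ by at most
$$2^h+\mathcal O\big(\sqrt{B2^hh}\big)\lesssim B/\sqrt h.$$
So the expected regret against $u$ is $\mathcal O(1/\sqrt h)$ per round.

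Replacing $u$ by the moving minimizers costs at most $hB$ times their path length within the epoch. The minimizers seen by one copy have total path length at most $P$. An incomplete last epoch costs at most $hB$. Summing over epochs and copies, the expected per-agent regret is at most
$$\mathcal O(K/\sqrt h)+\Delta h8^h(1+P).$$
Take $h=\lfloor\frac12\log_{32}Z\rfloor$. Then $h^{3/2}8^h\le32^h\le\sqrt Z$ and $\Delta\le\sqrt Z$, so the second term is at most $K/\sqrt h$. If this $h$ is zero, then $\log Z\lesssim1$ and it suffices to play one fixed point. ∎

### D.2 Lower Bound

Use at most $1+\lfloor P\rfloor$ epochs of length $L=\lceil K/(1+\lfloor P\rfloor)\rceil\le3Z$. Apply Proposition 1 with
$$q=640,\qquad r=\lceil\log(6NZ)\rceil\lesssim\log Z,\qquad T=2NL\le4^{r+1}.$$
Here $r$ may exceed $N$, because the agents will receive the $r$ functions at different times.

In round $k$ of epoch $e$, draw $i_k$ uniformly and independently from $\{1,\dots,r\}$. Give $\phi^{i_k}_e$ to $\lfloor N/2\rfloor$ agents and $-\zeta^{i_k}$ to another $\lfloor N/2\rfloor$ agents. Any remaining agent gets the zero loss. By (b), the sum has the unique minimizer $u_e$ and minimum value $0$. The sequence therefore lies in $\mathcal P(P)$.

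Simulate each round by $N+1$ queries as in Section C.2, treating the indices $i_k$ as part of the seed. The mean play $\bar x_k$ and the functions $\phi^i_e$ are jointly independent of $i_k$. By (d) and Lemma 1,
$$\mathbb E\,\text{DC-regret}_K\ge\frac{\lfloor N/2\rfloor K}{512\cdot640\sqrt r}-\Gamma\ge a\,\frac{NK}{\sqrt{\log Z}}-\Gamma.$$
Some fixed realization of the losses attains this bound. ∎

**Remark 2.** If uniqueness is not required, delete $y$, the chains and the masks, and replace the well by the constant $0$. A query then reveals only the lid of $s(x)$. If $s(x)\ne s_e$, a pair piece supplies the hypothesis of Lemma 6. The argument of Section B.4 therefore gives (d) for $T\le|\mathcal C|/2$. For $q=640$, (6) gives $|\mathcal C|\ge4^r/640$. So the lower bound of Theorem 2 holds with $r=\mathcal O(\log Z)$, in dimension $640r=\mathcal O(\log Z)$.
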